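# Output Equivalence and Minimal Realization for Positive Bilinear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive bilinear control system has a state matrix that varies over time between two Metzler bounds. Proper lumping reduces such a system without changing its optimal values. We ask whether anything else can make two such systems look the same from outside. For non-negative output matrices, we prove that two initialized systems with equal optimal values for all output costs on one time horizon, however short, have the same output trajectories on every horizon. For rational data this is decidable in polynomial time. Call a system nondegenerate if every state reaches the output through rates that cannot vanish and receives a flow whose rate can vary. For such a system we compute a smallest equivalent one in polynomial time and describe all others of that size. If, in addition, the bounds are two multiples of one non-negative matrix or have a nonsingular difference, the minimal proper lumping is a smallest equivalent system. Within this class, the outputs determine the lumped bounds up to renaming and rescaling of states. Finally, for nondegenerate systems without exogenous control, we determine the least dimension of any $C^2$ nonlinear control system with bounded trajectories that has the same outputs.

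## I. Introduction

Networks of non-negative quantities are often modeled with rates that are only known to lie in intervals. This leads to positive controlled systems (PCS)
$$\partial_t x=A(t)x+Bu(t),\qquad z=Ox,\qquad A(t)\in[\underline A;\overline A].$$
Jiménez-Pastor, Toller, Tribastone, Tschaikowski and Vandin [1] reduce a PCS by *proper lumping*, which replaces disjoint groups of states by weighted sums $y=Lx$. They characterize the proper matrices $L$ that preserve optimal values as the common lumpings of $\underline A$ and $\overline A$.

That characterization looks inside the system. The map $L$ is given, all initial states are available, and the costs may involve every component of $Lx$. An observer has much less: the set of trajectories that $z$ can follow from one initial state, with $A(\cdot)$ unseen. How much of the network does this set determine? Could an unrelated system, smaller than every lumping, produce the same set?

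When $\underline A=\overline A$ this is the positive realization problem, where minimal realizations are neither unique nor easy to find [4], [5]. We show that intervals of any positive width change the answer. Output matrices are assumed non-negative throughout.

1. Equality of output sets does not depend on the time horizon. For rational data it is decidable in polynomial time (Theorem 1).
2. For a system that is nondegenerate, a condition on its graph, we construct a smallest equivalent PCS and classify the others of that size (Theorem 2).
3. Among nondegenerate systems with relative bounds or with $\overline A-\underline A$ nonsingular, equivalent systems have the same bounds and output matrix after minimal proper lumping (Theorem 3). This covers every strongly connected network with the bounds $[0.9A;1.1A]$ used in the experiments of [1], observed at a single node.
4. For a nondegenerate system without exogenous control, we find the least dimension of a $C^2$ nonlinear realization with bounded trajectories (Theorem 4). No map between the two state spaces is assumed.

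The proofs rest on one fact about the piecewise linear equation for the costate. Along generic solutions, the linear span of nearby costates cannot shrink when the optimal control switches.

*Related work.* The closest results are [1] and its predecessor for uncertain Markov chains [2]. Like CLUE [3] and the positive reductions of [6], they optimize over linear reductions of a given model. Our lower bounds range over all equivalent models.

Realization theory for bilinear and parameter-varying systems, see [7], treats the signal that multiplies the state as observed. The linear theory of [8] has hidden disturbances, but they are additive and unbounded. With hidden choices, trace equivalence of labelled Markov decision processes is undecidable [9]. Fatmi et al. [10] show that language equivalence and bisimilarity coincide for states of a Markov chain that are equivalent under *every* choice of transition probabilities. In our setting each trajectory may be matched by a different control.

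Our costate equation is a recurrent network, so Theorem 2 is akin to the uniqueness theorem of Albertini and Sontag [11], which assumes a smooth odd activation and generic weights. The linearity of the value function in Proposition 1 is a known principle [12], [13].

## II. Preliminaries

*Notation.* States are column vectors and costates are row vectors. We write $\operatorname{rs}(L)$ for the row space of $L$, and $L^+=L^T(LL^T)^{-1}$ when $L$ has full row rank. The entrywise positive part of $p$ is $[p]_+$, the all-ones row is $\mathbf 1$, and $P_H$ is the diagonal $0/1$ matrix selecting the indices in $H$. The graph of a Metzler matrix $M$ has an edge $j\to i$ when $i\ne j$ and $M_{ij}>0$.

We first recall the objects of [1].

**Definition 1 (PCS).** A PCS $\Sigma=([\underline A;\overline A],O,B,U)$ consists of Metzler matrices $\underline A\le\overline A$ in $\mathbb R^{n\times n}$, matrices $O\in\mathbb R_{\ge0}^{l\times n}$ and $B\in\mathbb R_{\ge0}^{n\times m}$, and a compact set $U\subseteq\mathbb R_{\ge0}^m$ containing $0$. Its trajectories solve
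$$\partial_t x=A(t)x+Bu(t),\qquad z=Ox$$
for measurable $A(\cdot)\in[\underline A;\overline A]$ and $u(\cdot)\in U$. We set $\Delta=\overline A-\underline A$. The bounds are *relative* if $\underline A=\alpha A$ and $\overline A=\beta A$ with $A\ge0$ and $0<\alpha<\beta$.

Unlike [1], we require $O\ge0$; Section VI shows that this is needed. We also allow measurable controls. This leaves optimal values unchanged, since piecewise constant controls are dense in $L^1$.

**Definition 2 (Proper Lumping).** A matrix $L\in\mathbb R_{\ge0}^{k\times n}$ is *proper* if its rows are nonzero and have disjoint supports. It defines the reduced PCS
$$\Sigma_L=([L\underline AL^+;L\overline AL^+],\,OL^+,\,LB,\,U).$$
It is a *proper lumping* if $\operatorname{rs}(L)$ contains $\operatorname{rs}(O)$, $\operatorname{rs}(L\underline A)$ and $\operatorname{rs}(L\overline A)$.

Since $LL^T$ is diagonal, $\Sigma_L$ is a PCS for every proper $L$, lumping or not. A square proper matrix only renames and rescales the states.

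**Example 1.** Consider $([0.9A;1.1A],O,0,\{0\})$ with
$$A=\begin{pmatrix}0&1&3\\1&0&3\\1&1&0\end{pmatrix},\qquad O=\begin{pmatrix}1&0&1\end{pmatrix}.$$
We have $L_0A=RL_0$ and $O=(1\ \ 0)L_0$ for
$$L_0=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad R=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$
So $L_0$ reduces both extremal systems to positive systems with two states. It is not proper, and the results of [1] do not say whether some PCS with two states has the same outputs.

## III. Comparing Positive Control Systems

A *model* is a pair $(\Sigma,x)$ with initial state $x\in\mathbb R^n_{\ge0}$. Models that are compared share $l$ and $U$, but may have different numbers of states.

**Definition 3 (Equivalence).** Let $\mathcal Z_\tau(x,u)$ be the set of outputs on $[0,\tau]$ obtained from $x$ under $u(\cdot)$ as $A(\cdot)$ varies. Two models are *equivalent* if these sets agree for all $\tau$ and $u(\cdot)$.

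**Definition 4 (Output Costs).** An output cost on $[0,\tau]$ has the form
$$\Phi(z(\tau),u(\tau))+\int_0^\tau\Psi(t,z(t),u(t))\,dt$$
with $\Phi$ and $\Psi$ continuous. Its *optimal value* is its infimum over $A(\cdot)$ and $u(\cdot)$.

Suprema are covered by changing signs. The next conditions can be checked by graph search.

**Definition 5 (Nondegenerate Model).** A state $i$ is

- *visible* if the graph of $\underline A$ has a path, possibly trivial, from $i$ to a state $j$ with $Oe_j\ne0$;
- *reachable* if the graph of $\overline A$ has a path, possibly trivial, to $i$ from the support of $x$ or of some $Bu$ with $u\in U$;
- *actuated* if $\Delta_{ij}>0$ for some reachable $j$.

The set of visible states is denoted by $\mathcal I$. A model is *nondegenerate* if all its states are visible and actuated.

For instance, a strongly connected network with $n\ge2$ and relative bounds is nondegenerate whenever $O\ne0$ and $x\ne0$.

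We now introduce the main object of the paper.

**Definition 6 (Costate Space and Blocks).** A *weight* is a locally integrable function $s$ with values in $\mathbb R^{1\times l}$. Its *costate* $p(t;s)$ solves
$$\partial_t p=p\underline A+[p]_+\Delta+sO,\qquad p(0)=0.\tag{1}$$
Let $W_\tau$ be the span of all $p(t;s)$ with $t\le\tau$. The *costate space* is $W=\bigcup_\tau W_\tau$.

For a subspace $V\subseteq\mathbb R^{1\times n}$, two visible states $i,j$ lie in the same *block of $V$* if the functionals $p\mapsto p_i$ and $p\mapsto p_j$ have the same kernel in $V$.

The space $W$ contains a vector $p^*$ that is positive on $\mathcal I$ (Lemma 1 in the Appendix). Hence the coordinates within a block of $W$ are positive multiples of each other on $W$.

**Definition 7 (Canonical Reduction).** Suppose all states are visible, and let $H_1,\dots,H_k$ be the blocks of $W$. Let $L_*$ be the proper matrix with rows $p^*P_{H_1},\dots,p^*P_{H_k}$. We write $\Sigma_*=\Sigma_{L_*}$, $x_*=L_*x$ and $W_*=WL_*^+$, and we mark the matrices of $\Sigma_*$ with a star.

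By construction $W\subseteq\operatorname{rs}(L_*)$. Another choice of $p^*$ only rescales the rows of $L_*$.

## IV. Main results

The first theorem needs no nondegeneracy. Let $\Sigma\oplus\Sigma'$ have block diagonal bounds and output matrix $(O\ \ O')$. Its costates are the pairs $(p(t;s),p'(t;s))$.

**Theorem 1 (Output Equivalence).** *For models $(\Sigma,x)$ and $(\Sigma',x')$ with non-negative output matrices, the following are equivalent:*

1. *for some $\tau>0$, every output cost on $[0,\tau]$ has the same optimal value in both models;*
2. *the models are equivalent;*
3. *the costate space of $\Sigma\oplus\Sigma'$ annihilates $\binom{x}{-x'}$ and $\binom{Bu}{-B'u}$ for all $u\in U$.*

*Given rational data and a rational basis of $\operatorname{span}U$, these conditions are decidable in polynomial time.*

**Theorem 2 (Minimal Realization).** *Let $(\Sigma,x)$ be nondegenerate and let $k$ be the number of blocks of $W$. Then $(\Sigma_*,x_*)$ is equivalent to $(\Sigma,x)$, and it is computable in polynomial time from rational data. Every equivalent PCS model with non-negative output matrix has at least $k$ states.*

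*Such a model $(\Sigma',x')$ with exactly $k$ states is equivalent to $(\Sigma,x)$ if and only if, after renaming and rescaling its states,*

- *$\Delta'=\Delta_*$ and $O'=O_*$;*
- *$W_*$ annihilates $x'-x_*$, the vectors $(B'-B_*)u$ for $u\in U$, and the columns of $\overline A'-\overline A_*$.*

In general $L_*$ need not be a lumping (Example 3). For two natural kinds of bounds it is one.

**Theorem 3 (Completeness of Proper Lumping).** *Consider the nondegenerate models whose bounds are relative or have $\Delta$ nonsingular.*

1. *For each of them, $L_*$ is the minimal proper lumping: it is a proper lumping, and its row space lies in that of every other.*
2. *Two of them are equivalent if and only if, after renaming and rescaling states, their minimal proper lumpings have the same bounds and the same output matrix, while $x'_*-x_*$ and all $(B'_*-B_*)u$ with $u\in U$ lie in $\ker O_*\cap\ker\Delta_*$.*

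The last theorem drops positivity and linearity from the competing model. A *$C^2$ system of dimension $\nu$* on $[0,\tau]$ is
$$\partial_t\xi=f(\xi,w(t)),\qquad z=\gamma(\xi),\qquad \xi(0)=\xi_0\in\mathbb R^\nu,$$
where $w(\cdot)$ is measurable with values in a compact set. We require that $f$, $\gamma$ and their first two $\xi$-derivatives are continuous, and that all solutions exist on $[0,\tau]$ and are uniformly bounded.

**Theorem 4 (Nonlinear Realization).** *Let $(\Sigma,x)$ be nondegenerate with $U=\{0\}$, and let $\tau>0$. The least dimension of a $C^2$ system with output set $\mathcal Z_\tau(x,0)$ is $\dim W$, and a bilinear system attains it. Under the hypotheses of Theorem 3,*
$$\dim W=k-\dim(\ker O_*\cap\ker\Delta_*).$$

Thus, in the setting of Theorem 3, when this kernel is zero no $C^2$ system is smaller than the minimal proper lumping.

### A. Costates and the proofs of Theorems 1–4

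We describe the steps here and prove them in the Appendix. First, costates give the support function of the output set.

**Proposition 1 (Duality).** *The set $\mathcal Z_\tau(x,u)$ is convex and compact in the uniform norm, and*
$$\max_{z\in\mathcal Z_\tau(x,u)}\int_0^\tau s(\tau-t)z(t)\,dt=p(\tau;s)x+\int_0^\tau p(\tau-t;s)Bu(t)\,dt.\tag{2}$$
*These values, for continuous $s$, determine $\mathcal Z_\tau(x,u)$.*

So equivalence is a question about linear relations among costates. The difficulty is that (1) is nonlinear. The span of the solutions of a nonlinear equation need not be invariant under its vector field. The key result says that here it is.

**Definition 8 (Stable Subspace).** A subspace $V\subseteq\mathbb R^{1\times n}$ is *stable* if $\operatorname{rs}(O)\subseteq V$, $V\overline A\subseteq V$, and $VP_H\Delta\subseteq V$ for every block $H$ of $V$.

**Proposition 2 (Invariance).** *The space $W$ is the smallest stable subspace, and $W_\tau=W$ for every $\tau>0$.*

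In particular, if all states are visible, then
$$\operatorname{rs}(L_*\Delta)\subseteq W\subseteq\operatorname{rs}(L_*).\tag{3}$$

**Proposition 3 (Reduction).** *If $L$ is proper and $W\subseteq\operatorname{rs}(L)$, then $\Sigma_L$ has costates $pL^+$, and $(\Sigma_L,Lx)$ is equivalent to $(\Sigma,x)$. Every proper lumping $L$ satisfies $W\subseteq\operatorname{rs}(L)$. If all states are visible, it also satisfies $\operatorname{rs}(L_*)\subseteq\operatorname{rs}(L)$.*

For Theorem 4 we measure how strongly an optimal value couples the past and the future. Note that time is reversed in (2).

**Proposition 4 (Coupling Rank).** *Let $(\Sigma,x)$ be nondegenerate with $U=\{0\}$, and let $d=\dim W$. For every small enough $T>0$ there are $\delta\in(0,T)$ and continuous weights $s_{a,b}$, affine in finite-dimensional parameters $a$ and $b\in\mathbb R^d$, such that:*

- *$a$ affects the weight only on $(T-\delta,T)$, and $b$ only on $(0,T-\delta)$;*
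- *$\Gamma(a,b)=p(T;s_{a,b})x$ is $C^2$ near the origin, and $\partial_a\partial_b\Gamma(0,0)$ has rank $d$.*

A cut-and-paste argument then shows that this rank is at most the dimension of any $C^2$ realization.

## V. Computation of the minimal realization

Proposition 2 turns the computation of $W$ into an iteration on subspaces, in the style of [3] and [14]. The matrices applied in each round depend on the current subspace:
$$V_0=\operatorname{rs}(O),\qquad V_{j+1}=V_j+V_j\overline A+\sum_{H\text{ block of }V_j}V_jP_H\Delta .\tag{4}$$

**Proposition 5.** *We have $V_n=W$. For rational data, a basis of $W$ is computable in polynomial time. If all states are visible, so is $L_*$.*

**Example 2.** In Example 1, $V_1=\operatorname{rs}(L_0)$. The columns of $L_0$ are pairwise non-proportional, so the blocks of $V_1$ are singletons. Since $\det A=6$, we get $V_2=\mathbb R^{1\times3}$.

Fix any initial state $x\ne0$. By Theorem 4, no $C^2$ system with two states has the same outputs on any horizon. By Theorem 2, a PCS with three states and the same outputs has the same bounds and initial state, up to renaming and rescaling. Both conclusions hold for any relative bounds, however narrow.

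## VI. Examples and limits

The three notions of size considered above can all differ.

**Example 3.** Take five states, with $U=\{0\}$ and outputs $x_1+x_3$ and $x_2+x_3$. Let $\underline A_{14}=\underline A_{24}=\underline A_{35}=1$, with all other entries zero. Let the last two columns of $\Delta$ be all ones and the others zero. The model with initial state $e_4$ is nondegenerate, and (4) gives
$$W=\{p: p_3=p_1+p_2,\ p_4=p_5\}.$$
The smallest $C^2$ realization has three states and the smallest PCS has four. The row space of a proper lumping contains $\operatorname{rs}(L_*)$, hence also $e_3^T\underline A=e_5^T$. So every proper lumping keeps five states.

None of the following hypotheses can be dropped.

*Actuation.* If $\underline A=\overline A=A$ in Example 1, then $k=3$, but two states suffice.

*Visibility.* Take $\underline A=0$ and $\overline A=\begin{pmatrix}0&c\\b&N\end{pmatrix}\ge0$, with output $x_1$, initial state $e_1$ and $U=\{0\}$. All coordinates of the costate except $p_1$ are non-negative. So by (1), $p_1$ depends on $(c,N,b)$ only through $ce^{Nt}b$. Choose $(c,N,b)=(O,A,e_1)$ from Example 1. All four states are then actuated and no proper lumping removes one. Yet $((1\ \ 0),R,L_0e_1)$ gives an equivalent model with three states.

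*Non-negative outputs.* Let $z=x_1-x_2$, let $x_5$ and $x_6$ be constant, and let
$$\partial_tx_1=a(t)x_4,\quad \partial_tx_2=x_3,\quad \partial_tx_3=x_4,\quad \partial_tx_4=a'(t)x_5+x_6,$$
with $a,a'\in[0,1]$. From $e_4$ the output can be held at zero until time $1$. Proposition 1 does not use $O\ge0$, so $p_4\ge0$ on $[0,1]$. Since $\partial_tp_5=[p_4]_+$ and $\partial_tp_6=p_4$, the initial states $e_5$ and $e_6$ have the same outputs on $[0,1]$. However, $z\equiv0$ is always possible from $e_5$, and it is impossible from $e_6$ beyond time $2$. So Theorem 1 fails for signed outputs.

## VII. Conclusion

For PCS with non-negative outputs, equivalence is decided on any time horizon and in polynomial time. Nondegenerate models have explicit minimal realizations among PCS and, without exogenous control, among $C^2$ systems. If their bounds are relative or $\Delta$ is nonsingular, the minimal proper lumping of [1] is a minimal PCS realization and its bounds are determined by the outputs. All these results concern exact equality of output sets. We have not addressed how accurately the network can be recovered from an approximately known set.

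## References

[1] A. Jiménez-Pastor, D. Toller, M. Tribastone, M. Tschaikowski, A. Vandin, "Proper lumping for positive bilinear control systems," *IEEE Trans. Autom. Control* 69 (2024), 8120–8127. arXiv:2312.08831.

[2] L. Cardelli, R. Grosu, K. G. Larsen, M. Tribastone, M. Tschaikowski, A. Vandin, "Algorithmic minimization of uncertain continuous-time Markov chains," *IEEE Trans. Autom. Control* 68 (2023), 6557–6572.

[3] A. Ovchinnikov, I. Pérez Verona, G. Pogudin, M. Tribastone, "CLUE: exact maximal reduction of kinetic models by constrained lumping of differential equations," *Bioinformatics* 37 (2021).

[4] L. Benvenuti, "Minimal positive realizations: A survey," *Automatica* 143 (2022), 110422.

[5] Z. Liu, "The complexity of minimal positive realization," arXiv:2610.27962.

[6] M. Cortese, T. Grigoletto, F. Ticozzi, A. Ferrante, "Robust, positive and exact model reduction via monotone matrices," arXiv:2406.11696.

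[7] M. Petreczky, R. Tóth, G. Mercère, "Realization theory for LPV state-space representations with affine dependence," arXiv:1601.02777.

[8] A. J. van der Schaft, "Equivalence of dynamical systems by bisimulation," *IEEE Trans. Autom. Control* 49 (2004).

[9] N. Fijalkow, S. Kiefer, M. Shirmohammadi, "Trace refinement in labelled Markov decision processes," arXiv:1510.09102.

[10] S. Z. Fatmi, S. Kiefer, J. C. A. Main, D. Parker, "Perturbation equivalence in labelled Markov chains," arXiv:2609.13401.

[11] F. Albertini, E. D. Sontag, "For neural networks, function determines form," *Neural Networks* 6 (1993), 975–990.

[12] A. Rantzer, "Explicit solution to Bellman equation for positive systems with linear cost," *IEEE CDC*, 2022.

[13] F. Blanchini, P. Bolzern, P. Colaneri, G. De Nicolao, G. Giordano, "Optimal control of compartmental models: The exact solution," *Automatica* 147 (2023), 110680.

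[14] H. Hermanns, J. Krčál, J. Křetínský, "Probabilistic bisimulation: Naturally on distributions," *CONCUR*, 2014.

[15] D. E. Varberg, "On absolutely continuous functions," *Amer. Math. Monthly* 72 (1965), 831–841.

[16] Z. Sun, S. S. Ge, T. H. Lee, "Controllability and reachability criteria for switched linear systems," *Automatica* 38 (2002), 775–786.

[17] I. Glaister, J. Shallit, "A lower bound technique for the size of nondeterministic finite automata," *Inform. Process. Lett.* 59 (1996), 75–77.

[18] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.* 29 (1962), 341–346.

## Appendix

### A. Basic properties of costates

The right-hand side of (1) is globally Lipschitz in $p$ and positively homogeneous in $(p,s)$. So solutions depend continuously on the initial value and on $s\in L^1$. Prefixing a weight with zeros delays its costate. Hence $W_\tau$ is spanned by the endpoints $p(\tau;s)$.

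**Proof of Proposition 1.** The rows of $A$ vary independently. So the trajectories are the absolutely continuous functions $x(\cdot)\ge0$ with the given initial value and
$$\underline Ax\le\partial_tx-Bu\le\overline Ax\quad\text{almost everywhere.}$$
In integrated form these conditions are closed and convex. The trajectories are uniformly Lipschitz, so they form a compact convex set.

Put $q(t)=p(\tau-t;s)$. Along a trajectory,
$$\partial_t(qx)=-s(\tau-t)z+qBu-\big([q]_+\Delta-q(A-\underline A)\big)x .$$
The subtracted term is non-negative, since $0\le A-\underline A\le\Delta$. It vanishes if row $i$ of $A$ is taken from $\overline A$ when $q_i>0$ and from $\underline A$ otherwise. Integration gives (2). Finally, two distinct compact convex subsets of $L^2$ have support functions that differ at some continuous $s$. ∎

**Lemma 1.** *(a) If $j\notin\mathcal I$, then $p_j(t;s)\ge0$ for all $t$ and $s$.*

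*(b) Let $g(t)=\int_0^t\mathbf 1Oe^{\underline A\rho}\,d\rho$. For $t>0$, both $\mathbf 1Oe^{\underline At}$ and $g(t)$ are positive on $\mathcal I$. For $\varepsilon\ge0$,*
$$p(t;s+\varepsilon\mathbf 1)-p(t;s)\ge\varepsilon g(t).$$

*Proof.* (a) For $j\notin\mathcal I$ we have $Oe_j=0$, and $\underline A_{ij}=0$ for all $i\in\mathcal I$. So the coordinates outside $\mathcal I$ solve a Metzler system with non-negative forcing.

(b) Positivity follows from the definition of visibility. The difference $D$ of the two costates solves
$$\partial_tD=D(\underline A+\Theta(t)\Delta)+\varepsilon\mathbf 1O,$$
where $\Theta(t)$ is diagonal with entries in $[0,1]$. Hence $D\ge0$, and so $\partial_tD\ge D\underline A+\varepsilon\mathbf 1O$. Variation of constants gives the bound. ∎

By (a), every costate solves
$$\partial_tp=G(p)+sO,\qquad G(p)=p\overline A+[-p]_+P_{\mathcal I}\Delta.\tag{5}$$

**Lemma 2.** *(a) If $V\subseteq V'$, every block of $V$ is a union of blocks of $V'$. (b) Every stable subspace contains $W$.*

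*Proof.* Part (a) is immediate. A stable $V$ contains $\mathbf 1Oe^{\overline A}$, which is positive on $\mathcal I$. So the coordinates of any $p\in V$ have a common sign on each block $H$, and $[-p]_+P_H$ is either $0$ or $-pP_H$. Thus $G(V)\subseteq V$, and the solutions of (5) stay in $V$. ∎

### B. Proof of Proposition 2

If $O=0$ the claim is trivial, so assume $\mathcal I\ne\emptyset$. The spaces $W_\tau$ increase with $\tau$. Hence, for every small enough $T>0$, all $W_\tau$ with $0<\tau\le T$ equal one space $W^0$. By Lemma 2(b), it suffices to show that $W^0$ is stable.

Fix an integer $K\ge2$ and put $\delta=T/(n+K)$. Here $K=2$ is enough, but Proposition 4 needs a larger value.

**Lemma 3 (Sweeping Weights).** *There is a nonempty open set $\mathcal N\subseteq C([0,T];\mathbb R^{1\times l})$ on which the following hold.*

1. *The vectors $p(\delta;s),\dots,p(n\delta;s)$ span $W^0$.*
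2. *For $1\le j\le K$ and $i\in\mathcal I$, the number $p_i((n+j)\delta;s)$ is positive if $j$ is odd and negative if $j$ is even.*
3. *The zeros in $[\delta,T]$ of the $p_i$, $i\in\mathcal I$, are simple. They occur at times $\theta_1(s)<\dots<\theta_N(s)$ in $(\delta,T)$ that depend continuously on $s$. The number $N$ and the signs of these $p_i$ between consecutive times do not depend on $s$.*

*Proof.* Run (1) for time $\delta$ from an arbitrary initial value, with weight $c\tilde s$. By homogeneity, the endpoint divided by $c$ tends to $p(\delta;\tilde s)$ as $c\to\infty$.

We concatenate $n+K$ such pieces. All endpoints lie in $W_T=W^0$, and the vectors $p(\delta;\tilde s)$ span $W^0$. So each of the first $n$ pieces can be chosen to end outside the span of the earlier endpoints, until that span is $W^0$. For the other pieces, alternate $\tilde s=\mathbf 1$ and $\tilde s=-\mathbf 1$ with $c$ large. Lemma 1(b) gives $p(\delta;\mathbf 1)\ge g(\delta)$ and $p(\delta;-\mathbf 1)\le-g(\delta)$, so we obtain properties 1 and 2. Both are open conditions in $L^1$, so they hold near some continuous weight $s$.

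For $i\in\mathcal I$ and $t\in[\delta,T]$, put $\varphi(t,\varepsilon)=p_i(t;s+\varepsilon\mathbf 1)$. By Lemma 1(b), $\varphi$ increases in $\varepsilon$ at a rate of at least some $c_0>0$. So it has a unique zero $\varepsilon_i(t)$. If $\partial_t\varphi(t,\varepsilon_i(t))=0$, then
$$c_0|\varepsilon_i(t')-\varepsilon_i(t)|\le|\varphi(t',\varepsilon_i(t))|=o(|t'-t|),$$
so $\varepsilon_i'(t)=0$. Any real function maps the set where its derivative exists and vanishes to a null set [15]. Hence, for almost every small $\varepsilon$, the weight $s+\varepsilon\mathbf 1$ gives only simple zeros in $[\delta,T]$, none at an endpoint.

The map $s\mapsto p(\cdot\,;s)$ is continuous from $C$ to $C^1$. So on a neighborhood of this weight, each $p_i$ has a fixed finite number of zeros, which are simple and move continuously. Choose a weight in this neighborhood with the largest number of distinct zero times. Near it, distinct times stay distinct, and by maximality coincident times stay coincident. A small ball around it serves as $\mathcal N$. ∎

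Put $\theta_0=\delta$ and $\theta_{N+1}=T$, and call $[\theta_r,\theta_{r+1}]$ *segment $r$*. On it, (5) reads
$$\partial_tp=pM_r+sO,\qquad M_r=\overline A-P_{\sigma_r}\Delta,$$
where $\sigma_r$ is the set of visible coordinates that are negative inside the segment. Let $J_r\ne\emptyset$ be the set of visible coordinates that vanish at $\theta_r$. These are the ones that change sign there. Define
$$S_r=\operatorname{span}\{p(t;s):s\in\mathcal N,\ \theta_r(s)\le t\le\theta_{r+1}(s)\},$$
$$X_r=\operatorname{span}\{p(\theta_r(s);s):s\in\mathcal N\}.$$

The velocities $pM_r+sO$ on segment $r$ lie in $S_r$. Add to $s$ a bump with small peak value $a\in\mathbb R^{1\times l}$ at an interior time of the segment, and shrink its support. In the limit, the velocity at that time changes by $aO$. Therefore
$$\operatorname{rs}(O)\subseteq S_r,\qquad S_rM_r\subseteq S_r.\tag{6}$$

**Lemma 4 (Crossing).** *For $1\le r\le N$ and $i\in J_r$,*
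$$X_r=\{p\in S_{r-1}:p_i=0\},\qquad S_{r-1}\subseteq S_r .$$

*Proof.* Clearly $X_r\subseteq\{p\in S_{r-1}:p_i=0\}$. For the converse, let a column vector $v$ annihilate $X_r$. It suffices to find $\lambda$ such that $v-\lambda e_i$ annihilates $S_{r-1}$.

Write $M=M_{r-1}$. Fix $s\in\mathcal N$ and put $\theta=\theta_r(s)$. Let $\tilde p$ agree with $p(\cdot\,;s)$ on segment $r-1$, and continue it past $\theta$ by the *linear* equation $\partial_t\tilde p=\tilde pM+sO$. For a continuous $h$ supported in the interior of that segment, set
$$\kappa_h(t)=\int_0^th(\rho)Oe^{M(t-\rho)}d\rho,\qquad \vartheta(\varepsilon)=\theta_r(s+\varepsilon h).$$
For small $\varepsilon$, the costate of $s+\varepsilon h$ equals $\tilde p+\varepsilon\kappa_h$ on $[\theta_{r-1}(s),\vartheta(\varepsilon)]$. Hence
$$(\tilde p+\varepsilon\kappa_h)(\vartheta(\varepsilon))\,e_i=0,\qquad(\tilde p+\varepsilon\kappa_h)(\vartheta(\varepsilon))\,v=0.\tag{7}$$

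Let $\omega=\partial_tp(\theta;s)$. The zero of $p_i$ is simple, so $\omega_i\ne0$. The implicit function theorem applied to the first equation gives
$$\vartheta'(0)=-\kappa_h(\theta)e_i/\omega_i.\tag{8}$$
Differentiating the second equation gives $\kappa_h(\theta)(v-\lambda e_i)=0$, where $\lambda=\omega v/\omega_i$. Since $h$ is arbitrary, analyticity yields
$$Oe^{Mt}(v-\lambda e_i)=0\quad\text{for all }t.\tag{9}$$
For $t>0$ we have $\mathbf 1Oe^{Mt}e_i\ge\mathbf 1Oe^{\underline At}e_i>0$. So (9) determines $\lambda$, and $\lambda$ does not depend on $s$.

Put $\tilde v=v-\lambda e_i$. By (9), $\kappa_h\tilde v\equiv0$, so (7) gives $\tilde p(\vartheta(\varepsilon))\tilde v=0$. Now take $h$ to be a nonzero non-negative bump times $\mathbf 1$. Then $\vartheta'(0)\ne0$ by (8), so $\tilde p(t)\tilde v$ vanishes on an interval. By (9), the weight does not contribute to this function:
$$\tilde p(t)\tilde v=\tilde p(\theta)e^{M(t-\theta)}\tilde v.$$
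It is therefore analytic and vanishes identically. This holds for every $s\in\mathcal N$, so $\tilde v$ annihilates $S_{r-1}$.

Finally, $p(\cdot\,;s)$ is $C^1$, so $\omega$ lies in both $S_{r-1}$ and $S_r$. Since $\omega_i\ne0$, the first claim gives $S_{r-1}=X_r+\mathbb R\omega\subseteq S_r$. ∎

We can now finish the proof. Call the intervals $[(n+j)\delta,(n+j+1)\delta]$, $1\le j<K$, *sweeps*. By property 1 and Lemma 4, $S_r=W^0$ for every segment that meets a sweep. By (6), $W^0$ contains $\operatorname{rs}(O)$ and is invariant under the matrices $M_r$ of these segments.

Let $\theta_r$ lie in a sweep. By Lemma 4, all coordinates in $J_r$ have the same kernel $X_r$ in $W^0$. Conversely, coordinates in one block vanish together. So $J_r$ is exactly one block of $W^0$. Its coordinates have a common sign by property 2, and therefore
$$M_r-M_{r-1}=\pm P_{J_r}\Delta.\tag{10}$$
Every visible coordinate changes sign during a sweep, and $M_r=\overline A$ at one of its ends. Consequently:

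> $(\ast)$ The linear span of the matrices $M_r$ met during any one sweep contains $\overline A$ and $P_H\Delta$ for every block $H$ of $W^0$.

Thus $W^0$ is stable. ∎

### C. Proofs of Propositions 3 and 5 and of Theorems 1–3

**Proof of Proposition 3.** If $W\subseteq\operatorname{rs}(L)$, then $p=qL$ with $q=pL^+$. Properness gives $[qL]_+=[q]_+L$. Multiplying (1) by $L^+$ shows that $q$ is the costate of $\Sigma_L$. Since $qLx=px$ and $qLB=pB$, Proposition 1 gives equivalence.

If $L$ is a proper lumping, the same identity shows that (1) preserves $\operatorname{rs}(L)$. So $W\subseteq\operatorname{rs}(L)$. If all states are visible, then $p^*>0$, so $L$ has no zero column. The support of each row of $L$ lies in one block of $W$. Hence each block $H$ is a union of row supports, and $p^*P_H\in\operatorname{rs}(L)$. ∎

**Proof of Proposition 5.** By Proposition 2, Lemma 2(a) and induction, $V_j\subseteq W$. The dimension grows until $V_{j+1}=V_j$. At that point $V_j$ is stable and so equals $W$.

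In each round, apply $\overline A$ and the at most $n$ matrices $P_H\Delta$ to the current basis, and keep the results that increase the rank. Every stored vector is a row of $O$ times at most $n$ such matrices, so it has polynomial bit length. Blocks are found by testing columns of the basis matrix for proportionality. For $p^*$ one may take $\mathbf 1O(c\,\mathrm{Id}+\overline A)^n$ with $c=1+\max_i|\overline A_{ii}|$. ∎

**Proof of Theorem 1.** Proposition 1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate.

Assume 1. Fix $u_0\in U$ and a continuous weight $s$. Take $\Phi=0$ and
$$\Psi(t,z,u)=-s(\tau-t)z+c\,|u-u_0|.$$
For large $c$, (2) shows that $u\equiv u_0$ is optimal in both models. Hence
$$p(\tau)x-p'(\tau)x'+\int_0^\tau\big(p(t)B-p'(t)B'\big)u_0\,dt=0.$$
By continuity this holds for all weights. Taking $u_0=0$ shows that the space $W_\tau$ of $\Sigma\oplus\Sigma'$ annihilates $\binom{x}{-x'}$. So the integral vanishes for every $u_0$. By delaying $s$, it also vanishes with any upper limit $\tau'\le\tau$. Differentiating in $\tau'$ shows that $W_\tau$ annihilates $\binom{Bu_0}{-B'u_0}$.

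Proposition 2 now gives 3, and Proposition 5 gives the complexity bound. ∎

**Proof of Theorem 2.** The claims about $(\Sigma_*,x_*)$ follow from Propositions 3 and 5.

Let $(\Sigma',x')$ be equivalent to $(\Sigma,x)$, and let $\widetilde W$ be the costate space of $\Sigma\oplus\Sigma'$. It projects onto $W$. So $H_1,\dots,H_k$ lie in distinct blocks $H_r\cup H'_r$ of $\widetilde W$, where the $H'_r$ are disjoint sets of states of $\Sigma'$. We show that none of them is empty.

Let $\bar u$ be a finite sum of elements of $U$ such that the support of $B\bar u$ contains that of every $Bu$. Put $y=x+B\bar u$ and $y'=x'+B'\bar u$. By Theorem 1, $\widetilde W$ annihilates $\binom{y}{-y'}$. Take $(\pi,\pi')\in\widetilde W$ positive on the visible states. Since $\widetilde W$ is stable,
$$\pi P_{H_r}\Delta\,e^{\overline A}y=\pi'P_{H'_r}\Delta'e^{\overline A'}y'.$$
The vector $e^{\overline A}y\ge0$ is positive on the reachable states, and the states in $H_r$ are actuated. So the left side is positive and $H'_r\ne\emptyset$. Thus $\Sigma'$ has at least $k$ states.

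Suppose it has exactly $k$. Then each $H'_r$ is a singleton, which we name $r$. On $\widetilde W$, the coordinate $p'_r$ is a positive multiple of $(pL_*^+)_r$. After rescaling the states of $\Sigma'$,
$$\widetilde W=\{(qL_*,q):q\in W_*\}.$$
The three conditions for stability now give
$$O=O'L_*,\qquad qL_*\overline A=q\overline A'L_*\ \ (q\in W_*),\qquad L_*\Delta=\Delta'L_*.$$
Row $r$ of the last identity comes from the block $H_r\cup\{r\}$. Multiplying by $L_*^+$ gives the stated conditions on $O'$, $\overline A'$ and $\Delta'$. Those on $x'$ and $B'$ are condition 3 of Theorem 1.

Conversely, assume the stated conditions. The costates of $\Sigma_*$ lie in $W_*$, so they also solve the costate equation of $\Sigma'$. By Proposition 1, the two models are equivalent. ∎

**Proof of Theorem 3.** For relative bounds, $\underline A=c\Delta$ and $\overline A=(c+1)\Delta$ with $c>0$. So (3) shows that $L_*$ is a proper lumping. If $\Delta$ is nonsingular, (3) forces $W=\operatorname{rs}(L_*)=\operatorname{rs}(L_*\Delta)$. This space is invariant under $\overline A$ and $\Delta$, so again $L_*$ is a proper lumping. Minimality follows from Proposition 3.

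In both cases
$$W_*=\operatorname{rs}(O_*)+\operatorname{rs}(\Delta_*).\tag{11}$$
The inclusion $\supseteq$ follows from (3) and $\operatorname{rs}(O)\subseteq W$. If $\Delta$ is nonsingular, both sides equal $\mathbb R^{1\times k}$. For relative bounds, the inclusion $\subseteq$ follows from the costate equation $\partial_tq=(cq+[q]_+)\Delta_*+sO_*$.

By (11) and Theorem 2, the conditions in part 2 imply equivalence. Conversely, let the two models be equivalent. By Theorem 2 their canonical reductions have the same size. After renaming and rescaling, they have the same $\Delta_*$ and $O_*$, hence the same $W_*$. Moreover $W_*(\overline A'_*-\overline A_*)=0$.

If one of the two models has nonsingular $\Delta$, then $W_*=\mathbb R^{1\times k}$ and the bounds agree. Otherwise $\overline A'_*-\overline A_*=(c'-c)\Delta_*$. Since $\mathbf 1=p^*L_*^+\in W_*$ and $\mathbf 1\Delta_*\ne0$, we get $c'=c$. The remaining conditions follow from Theorem 2 and (11). ∎

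### D. Proofs of Proposition 4 and Theorem 4

**Proof of Proposition 4.** Use Appendix B with $K=2n^2+3$, and put $t_c=T-\delta$. For $s\in\mathcal N$ and $\delta\le\rho\le t\le T$, let $E(\rho,t)$ be the transition matrix defined by $E(\rho,\rho)=\mathrm{Id}$ and $\partial_tE=EM_r$ on segment $r$. It depends on $s$ only through the switching times. Each $\sigma_r$ is a union of blocks, so $WE=W$. Take $T$ so small that every column of $E-\mathrm{Id}$ has $\ell^1$-norm less than $1$.

*Step 1: smoothness and free switching times.* Let $s$ vary in a finite-dimensional affine family whose directions are continuous and supported in $(\delta,T)$. On each segment the costate is given by variation of constants. By the implicit function theorem and induction on $r$, the times $\theta_r$ and the value $p(T;s)x$ are $C^1$ in the parameters.

By the proof of Proposition 1, an optimal trajectory for $s$ is at $E(\rho,T)x$ at time $T-\rho$. Its payoff is a lower bound for the value at every other weight, with equality at $s$. So the derivative of the value in direction $h$ is
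$$\int_\delta^Th(\rho)\,OE(\rho,T)x\,d\rho.\tag{12}$$
This is $C^1$ in the switching times, so the value is $C^2$.

For each $r\ge1$, let $h_r$ be a nonzero non-negative bump times $\mathbf 1$, supported inside segment $r-1$. If $\theta_r>t_c$, place its support after $t_c$. By (8), $h_r$ moves $\theta_r$ at a nonzero rate, and it does not move earlier times. The Jacobian is thus triangular and invertible. So the switching times can be varied independently, and those after $t_c$ can be varied using only the $h_r$ supported after $t_c$.

*Step 2: the future sees all of $W$.* We show that $s\in\mathcal N$ can be chosen so that the rows of $OE(\rho,t_c)$, $\delta\le\rho\le t_c$, span $W$. The use of generic durations follows [16].

Let $\theta_R$ be the last switching time before $t_c$, and put $\mu_r=\theta_{r+1}-\theta_r$ for $0\le r<R$. Define
$$Y_0=\operatorname{rs}(O),\qquad Y_{r+1}=Y_re^{M_r\mu_r}+\operatorname{rs}(O).$$
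Then $Y_R\subseteq W$ is spanned by the rows of the matrices $OE(\theta_r,\theta_R)$, so it suffices to obtain $Y_R=W$. This means that some $d\times d$ minor, analytic in $\mu$, is nonzero. By Step 1, $\mu$ ranges over an open set. It is therefore enough to find one $\mu\in\mathbb R^R$ with $Y_R=W$, allowing zero and negative entries.

The first $n^2$ odd-numbered sweeps meet pairwise disjoint sets of segments, all with index less than $R$. Split these sweeps into $n$ consecutive groups of $n$. For one group, let $F$ be the ordered product of the $e^{M_r\mu_r}$ from its first segment to its last. Let $Z_j\subseteq W$ be the span of the spaces $\operatorname{rs}(O)F^{-1}$, when only the durations of segments meeting the last $j$ sweeps of the group may be nonzero.

Then $Z_0=\operatorname{rs}(O)$. Also $Z_{j+1}\supseteq Z_je^{Mt}$ for all real $t$ and every matrix $M$ met in the added sweep. If $Z_{j+1}=Z_j$, then $Z_j$ is stable by $(\ast)$ and Lemma 2(a), so $Z_j=W$. Hence $Z_n=W$.

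Let $Y$ be the space $Y_r$ at the start of the group. If $Y\ne W$, some durations therefore give $\operatorname{rs}(O)\not\subseteq YF$. The space at the end of the group contains $YF+\operatorname{rs}(O)$, so it has larger dimension than $Y$. After $n$ groups we reach $W$.

Fix such an $s$. Choose continuous $h'_1,\dots,h'_d$ supported in $(\delta,t_c)$ such that the vectors
$$\pi_j=\int_\delta^{t_c}h'_j(\rho)\,OE(\rho,t_c)\,d\rho$$
form a basis of $W$. Put
$$s_{a,b}=s+\sum_{r>R}a_rh_r+\sum_{j=1}^db_jh'_j.$$
By (12), $\partial_{b_j}\Gamma(a,0)=\pi_jy$ with $y=E(t_c,T)x$. Only $y$ depends on $a$.

*Step 3: the past moves all of $W$.* By Step 1, it remains to show that no nonzero $\pi\in W$ annihilates all $\partial y/\partial\theta_r$ with $r>R$. By (10),
$$\frac{\partial y}{\partial\theta_r}=\pm E(t_c,\theta_r)\,P_{J_r}\Delta\,E(\theta_r,T)x .$$
Since $K$ is odd, $M_N=\overline A$. So $E(\theta_r,T)x\ge0$ is positive on all reachable states. By actuation, $P_{J_r}\Delta E(\theta_r,T)x$ is non-negative and nonzero, and it is supported in the block $J_r$. As a functional on $W$, it is thus a positive multiple of $e_i$ for each $i\in J_r$.

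Suppose $\pi\in W$ annihilates all these derivatives. Every state $i$ belongs to some $J_r$ with $r>R$, and then $\pi E(t_c,\theta_r)e_i=0$. Choose $i$ with $|\pi_i|$ maximal. The bound on $E-\mathrm{Id}$ forces $\pi=0$. ∎

**Proof of Theorem 4.** The formula for $\dim W$ follows from (11), since $\dim W=\dim W_*$.

*Upper bound.* Let the rows of $Q$ be a basis of $W$. By stability there are matrices with
$$O=C_0Q,\qquad Q\underline A=N_0Q,\qquad QP_{H_r}\Delta=N_rQ.$$
Consider the bilinear system
$$\partial_t\xi=\Big(N_0+\sum_{r=1}^kw_rN_r\Big)\xi,\qquad z=C_0\xi,\qquad \xi(0)=Qx,\qquad w\in[0,1]^k.$$
Each of its solutions is $Qx(\cdot)$ for the control $A=\underline A+\sum_rw_rP_{H_r}\Delta$.

Conversely, every PCS trajectory satisfies $0\le L_*(A-\underline A)x\le L_*\Delta x$. So for some measurable $w\in[0,1]^k$,
$$L_*(A-\underline A)x=\sum_rw_rL_*P_{H_r}\Delta x.$$
Since $W\subseteq\operatorname{rs}(L_*)$, the same holds with $Q$ in place of $L_*$. Hence $Qx(\cdot)$ solves the bilinear system.

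*Lower bound.* The argument combines the cut-and-paste idea of fooling sets [17] with Minty's parametrization of monotone maps [18].

Let a $C^2$ system of dimension $\nu$ have output set $\mathcal Z_\tau(x,0)$. Its solutions are bounded, so after a cutoff we may assume that $f$ and $\gamma$ have compact support. Apply Proposition 4 with $T\le\tau$. By Proposition 1, $\Gamma(a,b)$ is the maximum of the payoff $\int_0^Ts_{a,b}(T-t)z(t)\,dt$ in this system. The weights on $[0,\delta]$ depend only on $a$, and those on $[\delta,T]$ only on $b$.

For each small $a$, choose a control $w_a$ that is optimal for $(a,0)$. Let $\xi_a$ be its state at time $\delta$, and let $\phi_a$ be its payoff on $[0,\delta]$. Let $F_a(\xi,b)$ be the payoff on $[\delta,T]$ when $w_a$ is applied from state $\xi$. By the variational equations, the second derivatives of $F_a$ are bounded uniformly in $a$, $\xi$ and $|b|\le1$.

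Using $w_{a'}$ until time $\delta$ and $w_a$ afterwards gives
$$\phi_{a'}+F_a(\xi_{a'},b)\le\Gamma(a',b),\tag{13}$$
with equality when $a'=a$ and $b=0$. Hence
$$\nabla_bF_a(\xi_a,0)=\nabla_b\Gamma(a,0)=:\chi(a).$$
Put $\eta_a=\nabla_\xi F_a(\xi_a,0)$. Taylor expansion of both sides of (13) gives a constant $C>0$ such that, for small $a,a',b$,
$$\langle\chi(a)-\chi(a'),b\rangle-2C|b|^2\le F_{a'}(\xi_{a'},0)-F_a(\xi_a,0)-\langle\eta_a,\xi_{a'}-\xi_a\rangle+C|\xi_{a'}-\xi_a|^2 .$$
Take $b=(\chi(a)-\chi(a'))/(4C)$, and add the same inequality with $a,a'$ exchanged and $b=0$. We obtain
$$\frac{|\chi(a)-\chi(a')|^2}{8C}\le\big\langle\eta_a-\eta_{a'}+2C(\xi_a-\xi_{a'}),\ \xi_a-\xi_{a'}\big\rangle\le\frac{|\zeta_a-\zeta_{a'}|^2}{4},$$
where $\zeta_a=\eta_a+(2C+1)\xi_a\in\mathbb R^\nu$. The last step uses $\langle v,v'\rangle\le|v+v'|^2/4$.

So the image of $\chi$ near $a=0$ is a Lipschitz image of a subset of $\mathbb R^\nu$, and it has Hausdorff dimension at most $\nu$. By Proposition 4, $\chi$ is a submersion at $0$, so this image contains an open subset of $\mathbb R^d$. Therefore $\nu\ge d=\dim W$. ∎
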